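# Sharp Cost Exponents for Multilevel and Multi-Index Euler Particle Methods for Partially Observed McKean–Vlasov Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jasra and Wu estimate posterior expectations for a partially observed McKean–Vlasov diffusion with mean square error $\epsilon^2$ at cost $\mathcal O(\epsilon^{-6})$. They assume two bounded derivatives, charge $N^2/\Delta$ for an Euler system of $N$ particles with step $\Delta$, and suggest multi-index Monte Carlo as the next improvement. We determine how far this approach can go, in the same cost model and over a fixed time horizon. Their own estimator has cost exponent exactly $4$. For problems with $r\in[1,3]$ bounded derivatives, a multi-index estimator attains the exponent $6/r$, which is $3$ under their assumptions. No method that evaluates the observation density only at Euler particles, driven by polynomially many Brownian paths, has a smaller worst-case exponent in all dimensions. This lower bound uses nearly degenerate noise. For a constant diffusion coefficient and $r=2$, the worst-case exponent of the multi-index estimator is exactly $5/2$, and the lower bound holds in dimension three with identity diffusion matrix.

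## 1 Introduction

We study the cost of computing posterior expectations for a McKean–Vlasov (MV) stochastic differential equation that is observed with noise at finitely many times. Jasra and Wu [9] replace the diffusion by an Euler scheme with step $\Delta$, and its law by the empirical measure of $N$ interacting particles. They then sample the approximate posteriors by multilevel Markov chain Monte Carlo (MCMC). For coefficients with two bounded derivatives they obtain a mean square error (MSE) of $\epsilon^2$ at cost $\mathcal O(\epsilon^{-6})$, and they leave a multi-index version for future work. The extension by Ning and Wu [10] has the same exponent, which is the best published one that we know of for this problem.

For expectations without data, multi-index Monte Carlo [6] is predicted to cost $\epsilon^{-2}$ up to logarithms [1, 7]. The prediction assumes that mixed differences in $\Delta$ and $N$ decay at the product of the two separate rates, which those papers check numerically. The rigorous results that we know of treat the two errors separately or add them; see [2, 5] for the bias and [14] for antithetic variances. We know of no earlier lower bound for these methods.

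We show that two derivatives are too few for the predicted cost. An Euler system blurs the state at the scales $\Delta^{1/2}$ and $N^{-1/2}$. A function with $r$ bounded derivatives can have a feature of height $\epsilon$ and width $\epsilon^{1/r}$, and we place such a feature so that either blur alone hides it. Only a system that is fine in both directions can then detect it. Multi-index methods save work precisely by omitting those systems.

We prove the following, with a particle system costing $N^2/\Delta$.

- For $r\in[1,3]$ derivatives, every Euler particle method (Section 3.3) with polynomially many Brownian drivers has worst-case cost of order at least $\epsilon^{-6/r+\eta}$, in a dimension that depends on $\eta>0$ and on the polynomial. Couplings, adaptivity and post-processing are unrestricted.
- A multi-index estimator costs $\mathcal O(\epsilon^{-6/r})$ for $1\le r<3$, and $\mathcal O(\epsilon^{-2}|\log\epsilon|^4)$ for $r=3$, in every dimension. We prove the mixed-difference rates that this needs.
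- For $r=2$ and a constant diffusion coefficient, the worst-case exponent of this estimator, over all index sets, is exactly $5/2$.
- The estimator of [9] can be tuned to cost $\mathcal O(\epsilon^{-4}|\log\epsilon|^2)$ under the assumptions of that paper. On one fixed smooth model, every tuning costs at least $c\epsilon^{-4}$.

The lower bounds concern a family of algorithms. Schemes in which different levels interact [3] and multilevel Picard iterations [8] lie outside it, and they reach cost $\epsilon^{-2-\eta}$ for expectations in some subclasses of MV equations. The examples behind the first and third items depend on $\epsilon$, although the bounds on their derivatives do not. In the first item the diffusion matrix is positive definite, as [9] requires, but not uniformly in $\epsilon$.

Several ingredients are borrowed. The antithetic mixed difference is that of [1, 7]. Hiding a small bump from an algorithm is a classical device of information-based complexity [11]. The lagged conditioning in Lemma A.3 is in the spirit of stochastic sewing [4].

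Section 2 sets out the problem and Section 3 the algorithms. Section 4 states the theorems and derives the upper bounds. Section 5 constructs the examples that give the lower bounds. The mixed-difference estimates are proved in Appendix A.

## 2 Problem Formulation

### 2.1 Model

For $\theta\in\Theta$, with prior $\nu$, let
$$
dX_t=a_\theta\Big(X_t,\int\xi_\theta(X_t,x)\,\mu_{t,\theta}(dx)\Big)dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^d. \tag{2.1}
$$
Here $\mu_{t,\theta}$ is the law of $X_t$, the kernel $\xi_\theta$ is scalar, and $W$ is a $d$-dimensional Brownian motion. The observations $y_1,\dots,y_T$ have conditional densities $G_\theta(X_t,y_t)$, and $T$ is fixed. For a test function $\varphi$, put
$$
F_\varphi(\theta,x_{1:T})=\varphi(\theta,x_{1:T})\prod_{t=1}^TG_\theta(x_t,y_t),\qquad
\gamma(\varphi)=\int\mathbb E_\theta[F_\varphi(\theta,X_{1:T})]\,\nu(d\theta).
$$
The target is the posterior expectation $\pi(\varphi)=\gamma(\varphi)/\gamma(1)$.

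Let $\|f\|_{C^r}$ be the largest supremum norm of $f$ and its continuous partial derivatives up to order $\lfloor r\rfloor$. If $r$ is not an integer, we add the $(r-\lfloor r\rfloor)$-Hölder seminorms of the highest derivatives. A problem belongs to $\mathsf M_r(d,K)$ if, for all $\theta$ and $t$:

1. the functions $a_\theta$, $\xi_\theta$, $\sigma$, $G_\theta(\cdot,y_t)$ and $\varphi(\theta,\cdot)$ have $C^r$ norm at most $K$;
2. $G_\theta(\cdot,y_t)\ge1/K$;
3. $\sigma(x)\sigma(x)^\top$ is positive definite for every $x$.

Assumptions (A1)–(A2) of [9], with the test functions used there, place a problem in some $\mathsf M_2(d,K)$. For $r=2$, all our examples satisfy those assumptions.

### 2.2 Time Discretization

Let $\Delta_l=2^{-l}$ for $l\ge0$, and let $\underline t=\Delta_l\lfloor t/\Delta_l\rfloor$. Given independent Brownian motions $W^0,W^1,\dots$, the Euler system of index $(l,N)$ starts from $X^i_0=x_0$ and solves
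$$
dX^i_t=a_\theta(X^i_{\underline t},Z^i_{\underline t})\,dt+\sigma(X^i_{\underline t})\,dW^i_t,\qquad
Z^i_t=\frac1N\sum_{j=1}^N\xi_\theta(X^i_t,X^j_t),\qquad 0\le i\le N. \tag{2.2}
$$
The *tagged* particle $X^0$ does not act on the others. As in [9], the system costs $\Delta_l^{-1}N^2$.

Replacing $X$ by $X^0$ defines $\gamma^{l,N}$ and $\pi^{l,N}$. The latter is the approximate posterior of [9, Section 3.3.1]. The usual synchronous coupling with independent copies of (2.1) [13], together with the strong Euler error, gives on $\mathsf M_r(d,K)$, for $r\ge1$,
$$
|\gamma^{l,N}(\varphi)-\gamma(\varphi)|\le C(\Delta_l^{1/2}+N^{-1/2}). \tag{2.3}
$$

## 3 Methodology

### 3.1 Multilevel MCMC

The estimator of [9] is a sum of independent terms at levels $1\le l_\star,\dots,L$. The first term is the average of a particle marginal Metropolis–Hastings chain for $\pi^{l_\star,N_{l_\star}}$. Each later term uses a chain on pairs of tagged particles at levels $l$ and $l-1$, reweighted by ratios of observation densities. At every iteration a fresh particle system is drawn, a particle filter is run, and one path or pair of paths is proposed. The initial state is produced in the same way, with $\theta\sim\nu$.

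With $I_l$ iterations at level $l$, the cost is of order $\sum_l(I_l+1)\Delta_l^{-1}N_l^2$. The quantity being estimated is
$$
\Pi=\pi^{l_\star,N_{l_\star}}(\varphi)+\sum_{l=l_\star+1}^L\{\pi^{l,N_l}(\varphi)-\pi^{l-1,N_l}(\varphi)\}. \tag{3.1}
$$
Assumption (A3) of [9] asks for reversible kernels with a uniform minorization. Under (A1)–(A3), the bounds on the terms $T_1$ and $T_2$ in the proof of [9, Theorem 4.1] show that the mean square distance from $\Pi$ is at most
$$
C\Big\{\frac1{I_{l_\star}+1}+\sum_{l=l_\star+1}^L\frac{\Delta_l}{I_l+1}+\Big(\sum_{l=l_\star+1}^L\frac{\Delta_l^{1/2}}{I_l+1}\Big)^2\Big\}. \tag{3.2}
$$
We use (3.2) only in Theorem 4.4(a).

### 3.2 Multi-Index Estimator

Draw $\theta\sim\nu$ and run (2.2) with $N=2^n$. For $n\ge1$, split $W^1,\dots,W^N$ into two halves and run a system of $N/2$ particles on each. Let $X^{0,+}$ and $X^{0,-}$ be their tagged particles, both driven by $W^0$. Set
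$$
A^{l,n}=F_\varphi(\theta,X^0_{1:T})-\tfrac12\{F_\varphi(\theta,X^{0,+}_{1:T})+F_\varphi(\theta,X^{0,-}_{1:T})\}.
$$
For $n=0$, set $A^{l,0}=F_\varphi(\theta,X^0_{1:T})$. The mixed difference is $D^{l,n}=A^{l,n}-A^{l-1,n}$, computed with the same $\theta$ and the same Brownian motions, where $A^{-1,n}=0$.

Choose a finite index set $\mathcal I\ni(0,0)$ and sample sizes $I_{l,n}\ge1$. Let $\widehat\gamma(\varphi)$ be the sum over $\mathcal I$ of the averages of $I_{l,n}$ copies of $D^{l,n}$, all copies being independent. The estimator is
$$
\widehat\pi(\varphi)=\frac{\widehat\gamma(\varphi)}{\max\{\widehat\gamma(1),K^{-T}\}}. \tag{3.3}
$$
Drawing $\theta$ from the prior suffices for our purpose, which is the exponent in $\epsilon$. As in [9], constants may grow exponentially with $T$.

### 3.3 Euler Particle Methods

A *driver* is a sequence $(W^0,W^1,\dots)$ of independent Brownian motions. An *Euler particle method* knows every part of the problem except $G$. It holds a finite collection of drivers and any further random numbers. Their joint law is arbitrary, but does not depend on $G$.

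The method learns about $G$ only through *calls*. In a call it chooses a driver, a parameter $\theta$ and an index $(l,N)$. It then receives $G_\theta(X^i_t,y_t)$ for all $0\le i\le N$ and $1\le t\le T$, where the $X^i$ solve (2.2). The choices, the stopping rule and the output may be any measurable functions of the drivers, the random numbers and the earlier answers.

This class contains (3.3), as well as variants with randomized levels, Richardson extrapolation or adaptive index sets. It also contains the algorithms of [9]. Indeed, a resampled path in a filter with $M$ particles is a tagged particle driven by one of $M^T$ concatenations of Brownian pieces.

## 4 Theory

We begin with the two lower bounds, which are proved in Sections 5.1 and 5.2.

**Theorem 4.1.** *Let $T=1$, $r\in[1,3]$, $\omega\in\{1,2\}$, $\Lambda>0$ and $\eta\in(0,1)$. There exist $d$, $K$ and $\epsilon_0>0$ such that the following holds for $\epsilon<\epsilon_0$. Suppose an Euler particle method with at most $\epsilon^{-\Lambda}$ drivers has MSE at most $\epsilon^2$ on every problem in $\mathsf M_r(d,K)$. Then on one of these problems it makes, with probability at least $1/2$, a call with*
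$$
\Delta_l^{-1}N^\omega>\epsilon^{-2(\omega+1)/r+\eta}.
$$

The case $\omega=2$ is the cost model of [9] and gives the exponent $6/r$. Our example has a kernel $\xi(x,x')$ that depends only on $x'$, and an implementation that exploits this pays $\Delta_l^{-1}N$ per system. The case $\omega=1$ shows that the exponent is then still at least $4/r$. For $r<2$, this exceeds the cost $\epsilon^{-2-\eta}$ obtained in [3] for expectations with such kernels.

**Theorem 4.2.** *Let $T=1$, $r\in[1,3]$ and $\eta\in(0,1)$. There exist $K$, $C$ and $\epsilon_0>0$ such that, for each $\epsilon<\epsilon_0$, some problem in $\mathsf M_r(3,K)$ with $\sigma=I_3$ satisfies*
$$
\pi(\varphi)\ge3\epsilon,\qquad |\pi^{l,N}(\varphi)|\le C\epsilon^3\quad\text{whenever }\ \Delta_l^{-1}N^2\le\epsilon^{-5/r+\eta}. \tag{4.1}
$$
*On this problem, any estimator whose mean is a combination $\sum c_{l,N}\pi^{l,N}(\varphi)$ of such indices, with $\sum|c_{l,N}|\le\epsilon^{-1}$, has MSE greater than $\epsilon^2$. In particular, (3.3) needs cost greater than $\epsilon^{-5/r+\eta}$ to reach MSE $\epsilon^2$, whatever its index set and sample sizes.*

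The next result matches Theorem 4.1 (with $\omega=2$) for every $r\in[1,3]$, and Theorem 4.2 for $r=2$.

**Theorem 4.3.** *Fix $r\in[1,3]$, $d$, $K$ and $T$. For each $\epsilon\in(0,1/2)$, the estimator (3.3) can be tuned to have MSE at most $\epsilon^2$:*

*(a) on all of $\mathsf M_r(d,K)$ at cost $C\epsilon^{-6/r}$, if $r<3$;*

*(b) on all of $\mathsf M_3(d,K)$ at cost $C\epsilon^{-2}|\log\epsilon|^4$;*

*(c) on all problems in $\mathsf M_2(d,K)$ with constant $\sigma$ at cost $C\epsilon^{-5/2}|\log\epsilon|^{7/2}$.*

*The constant $C$ depends only on $(r,d,K,T)$.*

*Proof.* Since $\gamma(1)\ge K^{-T}$ and $|\pi(\varphi)|\le K$,
$$
|\widehat\pi(\varphi)-\pi(\varphi)|\le K^T\{|\widehat\gamma(\varphi)-\gamma(\varphi)|+K|\widehat\gamma(1)-\gamma(1)|\}.
$$
It therefore suffices to treat $\widehat\gamma$. The bounds below show that $\sum_{l,n}\mathbb E D^{l,n}$ converges absolutely. By telescoping and (2.3), its sum is $\gamma(\varphi)$. For parameters $m\in\mathbb N$, $\kappa\ge0$ and $\varrho>0$, set
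$$
k_{l,n}=l+2n+\kappa|l-n|,\qquad \mathcal I=\{(l,n):k_{l,n}\le m\},\qquad I_{l,n}=\lceil2^{\varrho(m-k_{l,n})}\rceil .
$$
One copy of $D^{l,n}$ costs at most $C2^{k_{l,n}-\kappa|l-n|}$.

(a) Take $\kappa=(3-r)/6$ and $\varrho=1-\kappa=r/3+\kappa$. Both pairs $(\alpha,\beta)=(2r/3\pm\kappa,\ r/3\mp\kappa)$ are admissible in Lemma A.2. The better of the two bounds is
$$
\|D^{l,n}\|_2\le C2^{-r(l+2n)/6-\kappa|l-n|/2}=C2^{-rk_{l,n}/6-\kappa^2|l-n|}.
$$
For fixed $l-n$, the values $k_{l,n}$ form an arithmetic progression with step $3$. Hence the bias is at most $C2^{-rm/6}$. The variance is at most
$$
C2^{-rm/3}\sum_{\mathcal I}2^{-\kappa(m-k_{l,n})-2\kappa^2|l-n|}\le C2^{-rm/3},
$$
and the cost is at most
$$
C2^m\sum_{\mathcal I}2^{-\kappa(m-k_{l,n})-\kappa|l-n|}\le C2^m .
$$
Choose $2^m$ of order $\epsilon^{-6/r}$.

(b) Take $\kappa=0$ and $\varrho=1$. At most $j+1$ indices have $k_{l,n}=j$, and for them Lemma A.2 gives $\|D^{l,n}\|_2\le C2^{-j/2}$. The MSE is at most $Cm^22^{-m}$, and the cost is at most $Cm^22^m$. Choose $2^m$ of order $\epsilon^{-2}|\log\epsilon|^2$.

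(c) Take $\kappa=0$ and $\varrho=5/6$. Lemma A.3 gives $\|D^{l,n}\|_2\le C2^{-2k_{l,n}/5}$. As $4/5<\varrho<1$, the bias is at most $Cm2^{-2m/5}$, the variance at most $Cm2^{-4m/5}$, and the cost at most $Cm2^m$. Choose $2^m$ of order $(\epsilon^{-1}|\log\epsilon|)^{5/2}$. ∎

Finally we identify the exponent of the original algorithm.

**Theorem 4.4.** *(a) Under (A1)–(A3) of [9], the estimator of Section 3.1 can be tuned to have MSE $\mathcal O(\epsilon^2)$ at cost $\mathcal O(\epsilon^{-4}|\log\epsilon|^2)$.*

*(b) There are $c>0$ and a fixed problem, with $T=1$, $\sigma=I_2$ and bounded derivatives of all orders, on which every tuning has MSE at least $c\{N_{l_\star}^{-2}+(I_{l_\star}+1)^{-1}\}$. On this problem, MSE $\epsilon^2$ costs at least $c^2\epsilon^{-4}$.*

*Proof.* Part (b) is proved in Section 5.3. For (a), take $l_\star=1$ and $N_l=2^n$ at every level, so that $\Pi=\pi^{L,2^n}(\varphi)$. Lemma A.2 with $(\alpha,\beta)=(2,0)$ gives $|\gamma^{L,2^j}-\gamma^{L,2^{j-1}}|\le C2^{-j}$, at both $\varphi$ and $1$. Summing over $j>n$ and using (2.3),
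$$
|\Pi-\pi(\varphi)|\le C(2^{-n}+\Delta_L^{1/2}).
$$
Choose $2^n$ of order $\epsilon^{-1}$, $\Delta_L$ of order $\epsilon^2$, and $I_l=\lceil L\epsilon^{-2}\Delta_l\rceil$. Then (3.2) is $\mathcal O(\epsilon^2)$ and the cost is $\mathcal O(L^2\epsilon^{-4})$. ∎

With two derivatives, the exponent $6$ of [9] therefore falls to $4$ by tuning. It falls to $3$ with multi-index sampling, or to $5/2$ when $\sigma$ is constant. Each value is sharp in the sense of the corresponding theorem. Within Euler particle methods with polynomially many drivers, three derivatives are necessary and sufficient for the worst-case exponent $2$ in all dimensions.

Theorem 4.2 also shows that the product bound $|\mathbb ED^{l,n}|\le C\Delta_l/N$ cannot hold uniformly on $\mathsf M_2(3,K)$, even when $\sigma=I_3$. If it did, the indices of cost above $\epsilon^{-9/4}$ would contribute $\mathcal O(\epsilon^{9/8})$ in total, contradicting (4.1) with $\eta=1/4$.

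We do not settle the case of non-constant $\sigma$ with a fixed ellipticity constant. For $r=2$, our results place the worst-case exponent of (3.3) there in $[5/2,3]$.

## 5 Examples

Throughout this section, $T=1$, $x_0=0$, and $\nu$ is uniform on $[-1,1]$. The observation takes values in $\{-1,1\}$, and $y_1=1$. The dynamics do not depend on $\theta$. We write $z$ for the interaction term, which is the same for all particles. Fix a smooth, odd, compactly supported function $\chi$ with $\chi(u)=u$ on $[-1,1]$.

In Sections 5.1 and 5.2, $\delta$ is a constant multiple of $\epsilon^{1/r}$, $\lambda=1/\log(1/\delta)$, and $\epsilon$ is small. A quantity is *negligible* if it is $\mathcal O(\epsilon^j)$ for every $j$, uniformly in $t$, $l$ and $N\le\epsilon^{-6}$. Let $\mathsf E$ be the event that every coordinate of the Brownian motions driving (2.1) or (2.2) stays within $\pm1/(2\lambda)$ on $[0,1]$. Its complement has probability at most $C(N+1)e^{-1/(8\lambda^2)}$, which is negligible.

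### 5.1 A Feature That Euler Particles Miss

*Proof of Theorem 4.1.* Fix an integer $k>6(\Lambda+18)/\eta$, and put $d=3k$ and $\delta^r=54\epsilon$. Write $x=(b,u,v)$ and $W=(B,B',B'')$ in blocks of size $k$. Take $\xi(x,x')=\chi(b_1')$ and, for $1\le m\le k$,
$$
db_m=\lambda\,dB_m,\qquad
du_m=2\lambda\chi(b_m)\,dB_m+\delta^2dB'_m,\qquad
dv_m=\chi(v_{m-1})\,dt+\delta^2dB''_m,
$$
where $v_0$ stands for $z$. The matrix $\sigma$ is triangular with non-zero diagonal, so $\sigma\sigma^\top$ is positive definite.

Let $\psi:\mathbb R^{2k}\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]^{2k}$ and supported in $[-1,1]^{2k}$. Define
$$
\Phi(x)=\big((u_m-\chi(b_m)^2+\lambda^2)_{m\le k},\ v\big),\qquad g(x)=\delta^r\psi(\Phi(x)/\delta).
$$
The derivatives of $g$ of order $j$ are $\mathcal O(\delta^{r-j})$, so $\|g\|_{C^r}\le C$ by interpolation. Take $\varphi=\theta$ and consider the two observation densities
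$$
G^{(0)}_\theta(x,y)=\tfrac12,\qquad G^{(1)}_\theta(x,y)=\tfrac12\{1+\theta y\,g(x)\}.
$$
Both problems lie in $\mathsf M_r(d,K)$, with $K$ independent of $\epsilon$. Their posterior means are $0$ and $\mathbb E[g(X_1)]/3$.

On $\mathsf E$, for the exact process and for every Euler particle, we have $|b_m|\le\frac12$, $|z|\le\frac12$ and, by induction, $|v_m|\le\frac12+m\delta^2/\lambda\le1$. Every $\chi$ therefore acts as the identity. The noises $B'$ and $B''$ change each coordinate of $\Phi$ at time $1$ by at most $k\delta^2/\lambda\le\delta/2$.

*The exact process finds the feature.* Since $\chi$ is odd, $z\equiv0$. Itô's formula gives $2\lambda^2\int_0^1B_m\,dB_m=b_m(1)^2-\lambda^2$. Hence $|\Phi(X_1)|_\infty\le\delta/2$ on $\mathsf E$, and the second posterior mean is at least $\delta^r/6=9\epsilon$.

*Euler particles miss it.* We claim that, for all $l$, all $N\le\epsilon^{-6}$ and $0\le i\le N$,
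$$
\mathbb P(g(X^i_1)\ne0)\le C\big(\delta\lambda^{-2}\min\{N,\Delta_l^{-1}\}^{1/2}\big)^k. \tag{5.1}
$$
On $\mathsf E$, and up to the error $\delta/2$ above, the two blocks of $\Phi(X_1^i)$ are
$$
\big(\lambda^2(1-\Delta_lS_m)\big)_{m\le k}\qquad\text{and}\qquad\lambda N^{-1/2}\Gamma^l .
$$
Here $\Delta_lS_m$ is the sum of the squared increments of $B^i_m$, so the $S_m$ are independent chi-square variables with $\Delta_l^{-1}$ degrees of freedom. The Gaussian vector $\Gamma^l$ consists of the first $k$ iterated left Riemann sums of the standard Brownian motion $\mathcal W=N^{-1/2}\sum_{j=1}^NB^j_1$. If $g(X^i_1)\neq0$ on $\mathsf E$, both blocks lie in $[-2\delta,2\delta]^k$.

The chi-square density gives $\mathbb P(|1-\Delta_lS_m|\le h)\le Ch\Delta_l^{-1/2}$ for all $h>0$. So the first block lies in that cube with probability at most $C(\delta\lambda^{-2}\Delta_l^{-1/2})^k$.

As $l\to\infty$, the covariance of $\Gamma^l$ tends to that of $\big(\int_0^1\frac{(1-t)^m}{m!}\,d\mathcal W_t\big)_{m\le k}$. This is the Gram matrix of linearly independent polynomials, so it is invertible. Thus $\Gamma^l$ has a uniformly bounded density for $l\ge l_0(k)$, and the second block then lies in the cube with probability at most $C(\delta\lambda^{-1}N^{1/2})^k$. For $l<l_0(k)$, the first bound is already at most $C(\delta\lambda^{-2})^k$. Since $\mathbb P(\mathsf E^c)$ is negligible, (5.1) follows.

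*Conclusion.* Call an index *cheap* if $\Delta_l^{-1}N^\omega\le\epsilon^{-2(\omega+1)/r+\eta}$. For a cheap index, $\delta\min\{N,\Delta_l^{-1}\}^{1/2}\le C\epsilon^{\eta/6}$. There are at most $C\epsilon^{-18}$ triples $(l,N,i)$ with $(l,N)$ cheap. By (5.1), the probability that $g$ is non-zero at some particle of some cheap system, for some driver, is at most
$$
C\epsilon^{-\Lambda-18}(\lambda^{-2}\epsilon^{\eta/6})^k\le\tfrac14 .
$$
This union bound uses only the marginal law of each driver.

Suppose that, under $G^{(0)}$, all calls are cheap with probability greater than $1/2$. Run the method on both problems with the same randomness. With probability greater than $1/4$, the two runs receive the same answers and return the same output. By Markov's inequality, each output is within $4\epsilon$ of its target except with probability $1/16$. The targets differ by at least $9\epsilon$, which is a contradiction. ∎

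### 5.2 Additive Noise

Non-degenerate noise smooths out narrow features in the state variable, so we now put the feature in the interaction variable. It oscillates, so a small population averages it away. It is also localized, so a large population with a coarse step is displaced from it.

*Proof of Theorem 4.2.* Let $\psi(u)=\int e^{iuv}\phi(v)\,dv$, where $\phi$ is smooth, even, real, supported in $\{1\le|v|\le2\}$ and of integral $1$. Then $\psi$ is a real Schwartz function with $\psi(0)=1$. Let $\rho:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Take $\sigma=I_3$, $W=(B,B',B'')$, $G\equiv\frac12$, $\varphi=\sin x_3$ and
$$
\xi(x,x')=\lambda(\cos x_1'-1)+\chi(\lambda x_2'),\qquad
a(x,z)=\big(0,\ \tfrac12\cos x_1,\ \delta^r\rho(x_1)\psi(z/\delta)\big).
$$
The $C^r$ norms are bounded independently of $\delta$. Define $\delta$ by $c_0\delta^r=4\epsilon$, where $c_0=e^{-1/2}\int_0^1\mathbb E\rho(B_t)\,dt>0$.

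For both the exact process and the tagged particle, the third coordinate at time $1$ is $B_1''+J$. The integrated drift $J$ is independent of $B''$, and $|J|\le C\epsilon$. Therefore
$$
\mathbb E\sin(B_1''+J)=e^{-1/2}\,\mathbb EJ+\mathcal O(\epsilon^3). \tag{5.2}
$$

For the exact process, $\cos x_1-1+x_2$ has mean $e^{-t/2}-1+\frac12\int_0^te^{-s/2}ds=0$ at time $t$. The cut-off $\chi$ has a negligible effect on this mean, so $z_t$ is negligible. Hence $\pi(\varphi)=(c_0+o(1))\delta^r\ge3\epsilon$.

Now take an index with $\Delta_l^{-1}N^2\le\epsilon^{-5/r+\eta}$. With $\varsigma=\eta/8$, this implies $\Delta_l^{-1}N^2\le\delta^{-5+7\varsigma}$. The tagged motion $B^0$ is independent of $z$. By (5.2), it suffices to show that $\mathbb E\rho(B^0_t)\cdot\mathbb E\psi(z_t/\delta)$ is negligible at every grid time $t$. The first factor is negligible if $t<\delta^\varsigma$, so assume $t\ge\delta^\varsigma$.

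On $\mathsf E$ we have $z_t=\lambda(\overline B{}'_t+\overline H_t)$, where bars denote averages over $1\le j\le N$ and
$$
H^j_t=\cos B^j_t-1+\frac12\int_0^t\cos B^j_{\underline s}\,ds .
$$
Replacing $z_t$ by this expression everywhere causes a negligible error. The $H^j_t$ are independent, bounded by $3$, and independent of $\overline B{}'_t\sim\mathcal N(0,t/N)$. Moreover,
$$
\mathbb EH^j_t=\frac12\int_0^t(e^{-\underline s/2}-e^{-s/2})\,ds\ge\frac{t\Delta_l}{16}.
$$

If $N\le\delta^{-2+2\varsigma}$, we integrate over $\overline B{}'_t$ in the Fourier representation of $\psi$. This gives the negligible bound
$$
\big|\mathbb E\psi\big(\lambda(\overline B{}'_t+\overline H_t)/\delta\big)\big|\le Ce^{-\lambda^2t/(2N\delta^2)}\le Ce^{-\lambda^2\delta^{-\varsigma}/2}.
$$

If $N>\delta^{-2+2\varsigma}$, then $\Delta_l\ge\delta^{1-3\varsigma}$ and $t\Delta_l\ge\delta^{1-2\varsigma}$. Hoeffding's inequality and the Gaussian tail bound give
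$$
\mathbb P\big(\overline B{}'_t+\overline H_t<t\Delta_l/32\big)\le2e^{-cNt^2\Delta_l^2}\le2e^{-c\delta^{-2\varsigma}}.
$$
Outside this event, the argument of $\psi$ is at least $\lambda\delta^{-2\varsigma}/32$, and $\psi$ is negligible there. This proves (4.1).

A combination as in the statement has absolute value at most $C\epsilon^2$, so its bias exceeds $\epsilon$. Finally, $G$ is constant, so $\widehat\gamma(1)=\frac12$. If (3.3) costs at most $\epsilon^{-5/r+\eta}$, its mean is therefore such a combination, with $\sum|c_{l,N}|\le4|\mathcal I|=\mathcal O(|\log\epsilon|^2)$. ∎

The same bias occurs in parameter estimation. With $G_\theta(x,y)=\frac12(1+\frac12\theta y\sin x_3)$ and $\varphi=\theta$, the exact and approximate posterior means are those above divided by $6$.

### 5.3 A Fixed Model for Multilevel MCMC

*Proof of Theorem 4.4(b).* Take $\sigma=I_2$, $W=(B,B')$, $G\equiv\frac12$, $\varphi=\sin x_2$ and
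$$
\xi(x,x')=\sin x_1',\qquad a(x,z)=(0,\ \lambda_0\chi(z)^2),
$$
where $\lambda_0\in(0,1)$ is a constant fixed below. For the exact process $z\equiv0$, so $\pi(\varphi)=0$. For the Euler system, $z_t=N^{-1}\sum_j\sin B^j_t$ and
$$
\pi^{l,N}(\varphi)=e^{-1/2}\,\mathbb E\sin(\lambda_0J^l),\qquad J^l=\int_0^1z_{\underline t}^2\,dt\in[0,1].
$$

For $l\ge1$ we have $J^l-J^{l-1}=\Delta_l\int_{\mathsf S}d(z_t^2)$, where $\mathsf S$ is the union of the left halves of the cells at level $l-1$. Since $\mathbb Ez_t^2=(1-e^{-2t})/(2N)$, it follows that $\mathbb E[J^l-J^{l-1}]\ge e^{-2}\Delta_l/(2N)$. Also
$$
d(z_t^2)=\Big(N^{-2}\sum_j\cos^2B^j_t-z_t^2\Big)dt+\frac{2z_t}N\sum_j\cos B^j_t\,dB^j_t,
$$
so $\mathbb E|J^l-J^{l-1}|\le C_0\Delta_l/N$ for an absolute constant $C_0$. The function $\sin u-u$ is $\lambda_0^2/2$-Lipschitz on $[0,\lambda_0]$. Choosing $\lambda_0$ with $C_0\lambda_0^2\le e^{-2}/2$, we obtain
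$$
\pi^{l,N}(\varphi)-\pi^{l-1,N}(\varphi)\ge c\Delta_l/N\qquad(l\ge1).
$$
As $\pi^{0,N}(\varphi)=0$ and $l_\star\ge1$, all terms of (3.1) are positive and $\Pi\ge c/N_{l_\star}$.

Because $G$ is constant, all reweighting factors equal $1$, and the acceptance decisions are independent of the proposed paths. Within each chain these paths are independent and identically distributed. The estimator therefore has mean $\Pi$. Given the decisions, its first term is a convex combination of at most $I_{l_\star}+1$ independent copies of $\sin(B'_1+\lambda_0J^{l_\star})$. Each copy has variance at least $\min_u\operatorname{Var}\sin(B_1'+u)>0$. The levels are independent, so the total variance is at least $c/(I_{l_\star}+1)$.

This proves the MSE bound. The cost bound follows because the cost is at least $(I_{l_\star}+1)N_{l_\star}^2$. ∎

## Appendix A. Technical Proofs

Fix a problem in $\mathsf M_r(d,K)$, with $r\in[1,3]$. All bounds are uniform in $\theta$, which we fix and suppress. Write $F$ for $F_\varphi$ or $F_1$, and put $\Delta=\Delta_l$ and $N=2^n$. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm, $p\ge2$. Constants depend only on $(p,r,d,K,T)$.

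A *Gronwall argument* means the Burkholder–Davis–Gundy inequality followed by Gronwall's lemma for the maximum over particles of the $L^p$ norms. All interaction terms are averages with bounded weights, so the resulting constants do not depend on $N$.

Call $(\alpha,\beta)$ *admissible* if $0\le\alpha\le2$, $0\le\beta\le1$ and $\alpha+\beta\le r$. Put
$$
P_f(x,u)=f(x+u)-f(x),\qquad Q_f(x,u)=P_f(x,u)-Df(x)u .
$$

**Lemma A.1.** *Let $\|f\|_{C^r}\le C$ and let $(\alpha,\beta)$ be admissible. If $\alpha\le1$, then*
$$
|P_f(x,u)-P_f(y,v)|\le C|u|^\alpha|x-y|^\beta+C|u-v|. \tag{A.1}
$$
*If $\alpha\ge1$, then*
$$
|Q_f(x,u)-Q_f(y,u)|\le C|u|^\alpha|x-y|^\beta, \tag{A.2}
$$
$$
|Q_f(x,u)-Q_f(x,v)|\le C(|u|+|v|)^{\alpha-1}|u-v|. \tag{A.3}
$$

*Proof.* Let $g$ have bounded $C^s$ norm, with $0\le s\le2$, and let $|u|\le|w|$. The second difference $g(x+u+w)-g(x+u)-g(x+w)+g(x)$ is bounded by $C|u|^s$ if $s\le1$, and by $C|u||w|^{s-1}$ if $s>1$. In both cases it is at most $C|u|^{s_1}|w|^{s_2}$ whenever $s_1,s_2\in[0,1]$ and $s_1+s_2=s$. By symmetry, this last bound holds for all $u$ and $w$.

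Taking $g=f$, and using that $f$ is Lipschitz, gives (A.1). Taking $g=Df$ with exponents $(\alpha-1,\beta)$ in $Q_f(x,u)=\int_0^1P_{Df}(x,tu)u\,dt$ gives (A.2). Finally, $|\partial_uQ_f(x,u)|=|P_{Df}(x,u)|\le C|u|^{\alpha-1}$, which gives (A.3). ∎

**Lemma A.2.** *For admissible $(\alpha,\beta)$ and all $l,n\ge0$,*
$$
\|A^{l,n}\|_2\le CN^{-\alpha/2},\qquad\|D^{l,n}\|_2\le CN^{-\alpha/2}\Delta^{\beta/2}.
$$

*Proof.* A prime marks the same object at level $l-1$. For $l=0$ we let primed and unprimed objects coincide; in that case the second claim is the first. Write $\widehat H_t$ for the value of $H$ at the last grid time of its own level, and put $H^{ij}=(H^i,H^j)$. A Gronwall argument gives the usual bound
$$
\|X^i_t-X^{i\prime}_t\|_p+\|\widehat X^i_t-\widehat X^{i\prime}_t\|_p+\|\widehat Z^i_t-\widehat Z^{i\prime}_t\|_p\le C\Delta^{1/2}. \tag{A.4}
$$
This settles $n=0$, so let $n\ge1$. We write $H=O_*(\ell)$ if, for every $p$ and uniformly in time and particle labels,
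$$
\|H\|_p+\|H'\|_p+\Delta^{-\beta/2}\|H-H'\|_p\le C\ell .
$$
By Hölder's inequality, $O_*(\ell_1)\,O_*(\ell_2)=O_*(\ell_1\ell_2)$. We must prove that $A^{l,n}=O_*(N^{-\alpha/2})$.

*Step 0: random halves.* By exchangeability, we may choose the two halves at random. Let $s_1,s_3,\dots,s_{N-1}$ be independent uniform signs, known at time $0$ and independent of the Brownian motions. Put $s_{2j}=-s_{2j-1}$. If the variables $h_j$ and $h_{jk}$ are independent of $s$, then
$$
\Big\|\frac1N\sum_js_jh_j\Big\|_p\le\frac C{\sqrt N}\max_j\|h_j\|_p,\qquad
\Big\|\frac1{N^2}\sum_{j,k}s_js_kh_{jk}\Big\|_p\le\frac CN\max_{j,k}\|h_{jk}\|_p. \tag{A.5}
$$
To see this, condition on $h$. A polynomial of degree at most two in independent signs has $L^p$ norm at most $p-1$ times its $L^2$ norm [12, Theorem 9.21]. The conditional $L^2$ norms follow from the orthogonality of distinct monomials. In the double sum, the constant term has only $2N$ summands. Minkowski's inequality then gives (A.5).

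Let $Y^0,\dots,Y^N$ solve (2.2) with the weights $1/N$ replaced by $(1+s_j)/N$. Then $Y^0$ is the tagged particle of the half $\{j:s_j=1\}$, and replacing $s$ by $-s$ gives the other half. Put $V=Y-X$. With $\sum_\pm$ denoting the sum over $s$ and $-s$,
$$
A^{l,n}=-\frac12\sum_\pm P_F(X^0_{1:T},V^0_{1:T}). \tag{A.6}
$$

*Step 1: first differences.* The interaction terms of $Y^i$ and $X^i$ differ by
$$
\zeta^i=S^i+\frac1N\sum_j(1+s_j)P_\xi(X^{ij},V^{ij}),\qquad S^i=\frac1N\sum_js_j\,\xi(X^{ij}), \tag{A.7}
$$
and
$$
dV^i=P_a\big((\widehat X^i,\widehat Z^i),(\widehat V^i,\widehat\zeta^i)\big)\,dt+P_\sigma(\widehat X^i,\widehat V^i)\,dW^i .
$$
The system $X$ does not depend on $s$. Hence (A.4) and (A.5) give $\|S^i\|_p\le CN^{-1/2}$ and $\|\widehat S^i-\widehat S^{i\prime}\|_p\le CN^{-1/2}\Delta^{1/2}$. A Gronwall argument gives $\|V^i\|_p+\|\zeta^i\|_p\le CN^{-1/2}$, and therefore $\|V^i-\widehat V^i\|_p\le CN^{-1/2}\Delta^{1/2}$.

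Let $\alpha_1=\min\{\alpha,1\}$. By (A.1) with exponents $(\alpha_1,\beta)$, the differences between the two levels of $\widehat\zeta^i$, and of both coefficients in the equation for $V^i$, have $L^p$ norm at most
$$
CN^{-\alpha_1/2}\Delta^{\beta/2}+C\max_j\|V^j-V^{j\prime}\|_p .
$$
A second Gronwall argument yields
$$
V,\ \widehat V,\ \widehat\zeta=O_*(N^{-\alpha_1/2}). \tag{A.8}
$$
If $\alpha\le1$, the lemma now follows from (A.6) and (A.1).

*Step 2: linearization.* This step needs only $\beta\le r-1$. Write $a_x^i$ and $a_z^i$ for the partial derivatives of $a$ at $(X^i,Z^i)$. First derivatives are bounded and $\beta$-Hölder. By (A.4), the processes $\widehat a_x^i$, $\widehat a_z^i$, $D\sigma(\widehat X^i)$ and $D\xi(\widehat X^{ij})$ are therefore $O_*(1)$.

For weights $w_j=1$ or $w_j=1+s_j$, consider the linear system with $H_0=0$ and
$$
dH^i=\Big\{\widehat a^i_x\widehat H^i+\frac{\widehat a^i_z}N\sum_jw_jD\xi(\widehat X^{ij})\widehat H^{ij}+f^i\Big\}dt+\{D\sigma(\widehat X^i)\widehat H^i+g^i\}\,dW^i. \tag{A.9}
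$$
If the adapted inputs $f$ and $g$ are $O_*(\ell)$, then so are $H$ and $\widehat H$. Indeed, a Gronwall argument gives $\|H^i\|_p\le C\ell$, and so $\|H^i-\widehat H^i\|_p\le C\ell\Delta^{1/2}$. The coefficients of (A.9) at the two levels then differ in $L^p$ by at most $C\ell\Delta^{\beta/2}+C\max_j\|H^j-H^{j\prime}\|_p$. Another Gronwall argument proves the assertion.

For $1\le k\le N$, let $U_{[k]}$ solve (A.9) with $w_j=1$, $f^i=\widehat a_z^i\,\xi(\widehat X^{ik})$ and $g=0$. Then $U_{[k]}=O_*(1)$, and $U_{[k]}$ does not depend on $s$. Set
$$
U=\frac1N\sum_ks_kU_{[k]},\qquad R=V-U .
$$
Substitute $P_f(x,u)=Df(x)u+Q_f(x,u)$ in the equation for $V$ and subtract the equation for $U$. This shows that $R$ solves (A.9) with $w_j=1+s_j$, $f=\widehat b+\widehat q$ and $g^i=Q_\sigma(\widehat X^i,\widehat V^i)$, where
$$
b^i=\frac1{N^2}\sum_{j,k}s_js_k\,a^i_z\,D\xi(X^{ij})U^{ij}_{[k]},
$$
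$$
q^i=Q_a\big((X^i,Z^i),(V^i,\zeta^i)\big)+\frac{a^i_z}N\sum_j(1+s_j)Q_\xi(X^{ij},V^{ij}). \tag{A.10}
$$
Applying the second bound of (A.5) at each level, and to the difference of the levels, gives $\widehat b=O_*(N^{-1})$. Since $U$ is odd in $s$, it cancels from (A.6):
$$
A^{l,n}=-\frac12\sum_\pm\big\{DF(X^0_{1:T})R^0_{1:T}+Q_F(X^0_{1:T},V^0_{1:T})\big\}. \tag{A.11}
$$

*Step 3: the case $\alpha>1$.* Here $\beta\le r-1$, so Step 2 applies. Use (A.2), (A.3), (A.4) and (A.8), noting that $Q_f(x,0)=0$. They show that $\widehat q$, $g$ and the term $Q_F$ in (A.11) are $O_*(N^{-\alpha/2})$. Hence $R=O_*(N^{-\alpha/2})$. As $DF(X^0_{1:T})=O_*(1)$, the lemma follows from (A.11). ∎

**Lemma A.3.** *If $r=2$ and $\sigma$ is constant, then $\|D^{l,n}\|_2\le CN^{-4/5}\Delta^{2/5}$ for all $l,n\ge0$.*

*Proof.* Put $E=N^{-4/5}\Delta^{2/5}$. If $\Delta\ge N^{-1/2}$, use Lemma A.2 with $(\alpha,\beta)=(2,0)$. If $\Delta\le N^{-3}$, use it with $(1,1)$. We may therefore assume $N^{-3}<\Delta<N^{-1/2}$, which forces $l,n\ge1$. Set $h=N^{-1/5}\Delta^{3/5}$. Then $\Delta\le h\le1$ and
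$$
\max\Big\{\frac h{\sqrt N},\ \frac{\sqrt h}N,\ \frac\Delta{Nh},\ \frac{\sqrt\Delta}N\Big\}\le E. \tag{A.12}
$$

We keep the notation of the previous proof. Steps 1 and 2 with $(\alpha,\beta)=(1,1)$ give
$$
\|\widehat V^i-\widehat V^{i\prime}\|_p+\|\widehat\zeta^i-\widehat\zeta^{i\prime}\|_p\le C\sqrt{\Delta/N},\qquad\|\widehat b^i-\widehat b^{i\prime}\|_p\le C\sqrt\Delta/N .
$$
Step 3 with $(\alpha,\beta)=(2,0)$ gives $\|R^i\|_p+\|q^i\|_p\le C/N$. As $\sigma$ is constant, the equation for $R$ has no stochastic integral. Gronwall's lemma therefore gives
$$
\max_i\sup_t\|R^i_t-R^{i\prime}_t\|_2\le CE+C\max_i\sup_t\Big\|\int_0^t(\widehat q^i_u-\widehat q^{i\prime}_u)\,du\Big\|_2. \tag{A.13}
$$
Let $t_k=2k\Delta$ be the coarse grid. The cell $[t_k,t_{k+1}]$ contributes
$$
2\Delta\,(q^i_{t_k}-q^{i\prime}_{t_k})+\Delta\,(q^i_{t_k+\Delta}-q^i_{t_k}) \tag{A.14}
$$
to the last integral. An incomplete final cell contributes at most $C\Delta/N$ in $L^2$.

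*The first term of (A.14).* By Itô's formula, $a^i_t=a(X^i_t,Z^i_t)$ has drift and quadratic variation rate bounded uniformly in $N$. Every partial sum $\Delta\sum_k(a^i_{t_k+\Delta}-a^i_{t_k})$ thus has $L^p$ norm at most $C\Delta$. Decomposing the drift of $X^i-X^{i\prime}$ as in (A.14) and applying Gronwall's lemma gives
$$
\|X^i_{t_k}-X^{i\prime}_{t_k}\|_p+\|Z^i_{t_k}-Z^{i\prime}_{t_k}\|_p\le C\Delta .
$$
Now apply (A.2) with $(\alpha,\beta)=(8/5,2/5)$ and (A.3) with $\alpha=2$. Since $\partial_za$ is Lipschitz, we get $\|q^i_{t_k}-q^{i\prime}_{t_k}\|_2\le CE$. The observation times lie on the coarse grid, so the same bound holds for the difference between the levels of $Q_F$ in (A.11).

*The second term of (A.14).* The cells with $t_k<h$ contribute at most $Ch/N$ in total. For any other cell, put $u=t_k-h$. For $t\in\{t_k,t_k+\Delta\}$, define
$$
\widetilde X^j_t=X^j_u+\sigma(W^j_t-W^j_u),\qquad\widetilde Z^i_t=\frac1N\sum_j\xi(\widetilde X^i_t,X^j_u).
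$$
Let $\widetilde q^i_t$ be (A.10) with $(X,Z,V,\zeta)$ replaced throughout by $(\widetilde X_t,\widetilde Z_t,V_u,\zeta_u)$.

We have $|X^j_t-\widetilde X^j_t|\le Ch$. By Taylor's formula, up to an error $Ch$ in $L^p$,
$$
Z^i_t-\widetilde Z^i_t=\frac1N\sum_j\partial_2\xi(\widetilde X^i_t,X^j_u)\,\sigma(W^j_t-W^j_u).
$$
Let $\mathcal F_u$ be generated by $s$ and the Brownian motions up to time $u$. Given $\mathcal F_u$ and $W^i$, the summands with $j\ne i$ are independent and centred. Hence $\|Z^i_t-\widetilde Z^i_t\|_p\le C(h+\sqrt{h/N})$.

The equation for $V$ gives $\|V^i_t-V^i_u\|_p\le Ch/\sqrt N$. Then (A.7), (A.5) and (A.1) with exponents $(1,1)$ give $\|\zeta^i_t-\zeta^i_u\|_p\le C\sqrt{h/N}$. Using (A.2) with exponents $(1,1)$ and (A.3) with $\alpha=2$, we conclude that
$$
\|q^i_t-\widetilde q^i_t\|_2\le C\Big(\frac h{\sqrt N}+\frac{\sqrt h}N\Big)\le CE .
$$

It remains to sum the variables $e_k=\widetilde q^i_{t_k+\Delta}-\widetilde q^i_{t_k}$. We can write
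$$
\widetilde q^i_t=\frac1N\sum_j\Psi_j(W^i_t-W^i_u,\ W^j_t-W^j_u).
$$
The functions $\Psi_j$ are $\mathcal F_u$-measurable, are the same for both values of $t$, and are bounded by $C(|V^i_u|^2+|V^j_u|^2+|\zeta^i_u|^2)$. In dimension $d$ or $2d$, centred Gaussian laws with covariances $hI$ and $(h+\Delta)I$ are within $C\Delta/h$ in total variation. Therefore
$$
\|\mathbb E[e_k\mid\mathcal F_{t_k-h}]\|_2\le C\Delta/(Nh)\le CE .
$$
The variables $e_k-\mathbb E[e_k\mid\mathcal F_{t_k-h}]$ have $L^2$ norm at most $C/N$. Two of them are orthogonal when their times differ by at least $h+\Delta$. Hence $\Delta$ times any partial sum of them has $L^2$ norm at most $C\sqrt h/N\le CE$.

There are at most $C/\Delta$ cells, so the right side of (A.13) is at most $CE$. Finally, subtract (A.11) at the two levels. The differences of $R^0$ and of $Q_F$ contribute at most $CE$, and the difference of $DF$ contributes at most $C\Delta/N$. ∎
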